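\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sel}{\mathrm{Select}}

\title{Collaborative Heterogeneous Bandits: A Head Count Is\\
Asymptotically as Good as Knowing One's Teammates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Chawla, Vial, Shakkottai and Srikant, each of $N$ gossiping agents faces one of $M$ bandits with $K$ arms. Their regret bound improves when every agent is given $r-1$ teammates who face its bandit. We prove that the identities of the teammates have no asymptotic value. On every instance, agents who know only that each group size is a multiple of $r$ attain a coefficient of $\log T$ that no uniformly efficient policy can beat, even with known teams and unlimited communication. For groups of equal size, this is the coefficient of a fully known partition. We also determine what teammates are worth at a finite horizon. For small gaps of order $\Delta$, the minimax group regret has order $(MK+NM/r)\Delta^{-1}\log T$ with known teams, and hiding the teams adds a term of order $NM\Delta^{-1}\log N$.
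\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit, a learner pays logarithmic regret to make sure that no arm beats the one it favors. Agents who face the same bandit can split this cost. Chawla, Vial, Shakkottai and Srikant \cite{cvss} asked how much of the saving survives when $N$ gossiping agents fall into $M$ hidden groups of comparable size, each with its own $K$-armed bandit. With $\Delta$ the smallest gap, they give a group regret bound of order $(MK+NM)\Delta^{-1}\log T$ for \emph{context unaware} agents. They give order $(MK+NM/r)\Delta^{-1}\log T$ for \emph{partially context aware} agents, who are arranged in known teams of $r$ members of the same group. Their lower bounds account for the $MK$ term, and show that context unaware agents pay $N\Delta\log T$ on certain instances.

The second scenario differs from the first in two ways. Agents know who their teammates are. Also, since groups are unions of teams, every group size is a multiple of $r$. The latter looks like bookkeeping, but we show that it is responsible for the whole asymptotic gain.

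\medskip
{\bf Problem Motivation:} Suppose that each customer of a recommendation service holds $r$ accounts, and that customers come in $M$ tastes. Linking the accounts of a customer lets them share their exploration, but the service may be unable or forbidden to link them. How much regret does this cost? By our results, the cost is $o(\log T)$ on every instance, although it can dominate the regret at horizons polynomial in $N$.

\subsection{Key Contributions}
{\bf Teammates have no asymptotic value:} We identify a constant $C_r(\theta)$ for each instance $\theta$. Context unaware agents attain regret $(C_r(\theta)+o(1))\log T$ by one-bit gossip (Theorem \ref{thm:upper}). Partially context aware agents cannot do better, even if they pool all observations (Theorem \ref{thm:lower}). This determines the optimal constant in both scenarios.

\medskip
{\bf Equal groups:} If all groups are known to have size $N/M$, then $C_r(\theta)\le\sum_m\sum_{k\ne k^*(m)}2/\Delta_{m,k}$ (Corollary \ref{cor:explicit}). So the lower bound in \cite[Theorem 7]{cvss}, which holds for agents who know the entire partition, is attained by agents who know none of it. Adding a single agent can raise the constant by a factor of order $N/K$ (Theorem \ref{thm:extra}).

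\medskip
{\bf The finite horizon price of hidden teams:} For known small gaps of order $\Delta$ (Assumption \ref{ass}), Theorems \ref{thm:fupper} and \ref{thm:flower} show that the minimax group regret is
\begin{equation}\label{eq:rates}
\underbrace{\Theta\Big(\frac{(MK+NM/r)\log T}{\Delta}\Big)}_{\text{teams known}}
\qquad\text{and}\qquad
\underbrace{\Theta\Big(\frac{(MK+NM/r)\log T+NM\log N}{\Delta}\Big)}_{\text{teams hidden}} .
\end{equation}
At $r=1$, the membership term $NM\Delta^{-1}\log T$ exceeds the lower bound $N\Delta\log T$ of \cite{cvss} by a factor $M/\Delta^2$.

\subsection{Related Work}
The closest work is \cite{cvss}, which extends the single bandit gossip model of \cite{sgs,gosine,newton}. Its first lower bound is derived from \cite{reda}. Users with hidden types also appear in latent bandits \cite{mm}. Gap-free regret for such problems is studied in \cite{pal,lee,lu}, and best arm identification in \cite{yash}. A cost of order $M(K+N)/\epsilon^2$ for finding an $\epsilon$-optimal policy is established in \cite{lee}. We know of no earlier result in which the arithmetic of the group sizes replaces knowledge of membership.

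Several of our tools are borrowed. The constant $C_r$ is the value of a Graves--Lai program \cite{gl}, and Algorithm \ref{alg:one} follows the estimate, test and commit pattern of \cite{ls17,dm}. What is new is that the programs of the two scenarios have the same value. Algorithm \ref{alg:two} uses median elimination \cite{emm} and, like \cite{lee,yash}, first builds a short list of candidate arms. The $\log N$ in our lower bound is akin to the $\log k$ in top-$k$ identification \cite{ktas,sjr,clq}, and we adapt the simulation arguments of \cite{sjr,clq} to prove it. Lemma \ref{lem:check} is a real-valued relative of the fact that a congruence on Hamming weight detects one-directional errors \cite{borden}. That knowledge of the optimal reward can remove logarithmic regret is familiar from \cite{bpr}.

\section{Problem Setup}
An instance $\theta=(\mu,c)$ consists of means $\mu\in[0,1]^{M\times K}$, with $K\ge2$, and an assignment $c:[N]\to[M]$. Bandit $m$ has a unique best arm $k^*(m)$, gaps $\Delta_{m,k}=\mu_{m,k^*(m)}-\mu_{m,k}$, and a group $\cI_m=c^{-1}(m)$ of size $N_m$. Two bandits may share a best arm, or coincide. We write $\cB=\{k^*(m):m\in[M]\}$, $\theta_{i,k}=\mu_{c(i),k}$ and $k_i(\theta)=k^*(c(i))$. The gaps of an instance are those of its suboptimal arms.

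In each of $T$ steps, every agent $i$ plays an arm $k$ and observes an independent $\mathcal N(\theta_{i,k},1)$ reward. It may then pull $\lceil\log_2K\rceil$ bits from a uniformly random other agent. If $T^{(i)}_k$ counts its plays of arm $k$, the group regret is $\Reg(T)=\sum_{i,k}\Delta_{c(i),k}T^{(i)}_k$.

Fix constants $0<c_1\le1\le c_2$ and a divisor $r$ of $N$. A size is \emph{admissible} if it is a multiple of $r$ in $[c_1N/M,\,c_2N/M]$. Let $h$ be the smallest admissible size, and let $\Theta_r$ be the class of instances whose group sizes are all admissible. Agents know their own index and $N,M,K,T,r,c_1,c_2$. We compare two scenarios.

\medskip
(i) \emph{Context Unaware} - The agents know only that $\theta\in\Theta_r$. For $r=1$ this is the first scenario of \cite{cvss}.

(ii) \emph{Partially Context Aware} - The agents also know a partition $\cP$ of $[N]$ into teams of size $r$, and that $\theta$ lies in the class $\Theta_{\cP}\subseteq\Theta_r$ on which $c$ is constant on each team. In each step an agent may also receive $\lceil\log_2K\rceil$ bits from each teammate.

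\medskip
Every instance in $\Theta_r$ belongs to some $\Theta_{\cP}$, so (i) is (ii) with the teams hidden. Taking $r=N/M$ expresses the knowledge that all groups have the same size.

A policy is \emph{uniformly efficient} on a class if $\E_\theta[\Reg(T)]=o(T^a)$ for every $a>0$ and every $\theta$ in the class. Our upper bounds respect the communication limits above. Our lower bounds hold for a central controller who sees all past rewards.

\section{\emph{Context Unaware} Algorithm}

\subsection{Key Algorithmic Principles}
{\bf A checksum on rewards -} An agent who settles on a wrong arm earns less than it should, never more. Errors that all point the same way cannot cancel, so a head count exposes them. For $u\in\mathbb R^N$ with sorted entries $u_{(1)}\ge\dots\ge u_{(N)}$, let
\[
D(u)=r\sum_{j=0}^{N/r-1}u_{(jr+1)}-\sum_{i=1}^Nu_i .
\]

\begin{lemma}\label{lem:check}
Suppose that each value in $v\in\mathbb R^N$ occurs a multiple of $r$ times. If $u\le v$ coordinatewise and $u$ differs from $v$ in fewer than $r$ coordinates, then $D(u)=\sum_i(v_i-u_i)$.
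\end{lemma}
\begin{proof}
Fix $j$ and let $w=v_{(jr+1)}=v_{(jr+r)}$. Since $u\le v$, we have $u_{(jr+1)}\le w$. At least $jr+r$ coordinates of $v$ are at least $w$, and at least $jr+1$ of them are unchanged in $u$. Hence $u_{(jr+1)}=w$. Finally, $r\sum_jv_{(jr+1)}=\sum_iv_i$.
\end{proof}

Let $v_i$ be the optimal mean of agent $i$, and $u_i$ the mean of the arm it is playing. While fewer than $r$ agents are wrong, the regret per step equals $D(u)$, which the agents can estimate without exploring. Exploration is needed only to exclude $r$ simultaneous errors. For that, each agent can afford an error probability near $T^{-1/r}$ in place of $1/T$.

\medskip
{\bf Cheapest sufficient exploration -} Call $\theta'$ \emph{confusing} for $\theta$ if $\theta'_{i,k_i(\theta)}=\theta_{i,k_i(\theta)}$ for all $i$, but $k_i(\theta')\ne k_i(\theta)$ for some $i$. For $x\in\mathbb R_+^{N\times K}$, define the seminorm $\|z\|_x=(\frac12\sum_{i,k}x_{i,k}z_{i,k}^2)^{1/2}$. For a class $\Theta$ containing $\theta$, let
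\begin{equation}\label{eq:gl}
C(\theta;\Theta)=\inf\Big\{\sum_{i,k}x_{i,k}\Delta_{c(i),k}\;:\;x\ge0,\ \|\theta-\theta'\|_x\ge1\text{ for all confusing }\theta'\in\Theta\Big\}.
\end{equation}
We put $C_r(\theta)=C(\theta;\Theta_r)$.

\subsection{Algorithm Description}
Let $\ell=\log T$, $\gamma=\ell^{-1/40}$ and $L=\ell^{1/10}$. Algorithm \ref{alg:one} uses broadcasts, which Proposition \ref{prop:bc} implements by one-bit information pulls. During broadcasts and idle steps, agent $i$ plays its candidate arm $a_i$.

\begin{algorithm}[ht]
\caption{(at agent $i$)}\label{alg:one}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item {\bf Estimate.} Play each arm $\lceil\sqrt\ell\rceil$ times. Clip the empirical means to $[0,1]$, round them to multiples of $1/\ell$, and broadcast the results $\widehat\theta_{i,k}$. Let $a_i$ be the first maximizer of $\widehat\theta_{i,\cdot}$, and let $\widehat\Delta_{i,k}=\widehat\theta_{i,a_i}-\widehat\theta_{i,k}$.
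\item {\bf Plan.} Let $\mathcal A$ consist of the $\theta'\in\Theta_r$ whose gaps are all at least $\gamma$ and for which $k_j(\theta')\ne a_j$ for some $j$. With a common tie-breaking rule, find $x\in[0,L]^{N\times K}$ minimizing $\sum_{j,k}x_{j,k}\widehat\Delta_{j,k}$ subject to $\|\widehat\theta-\theta'\|_x\ge1+\gamma$ for all $\theta'\in\mathcal A$. If there is no such $x$, run UCB until time $T$.
\item {\bf Test.} Within the next $K(\lfloor L\ell\rfloor+1)$ steps, play each arm $k$ a further $s_{i,k}=\lfloor x_{i,k}\ell\rfloor+1$ times, and let $\widetilde\theta_{i,k}$ be the mean of these rewards. Object if $\frac12\sum_ks_{i,k}(\widetilde\theta_{i,k}-\widehat\theta_{i,k})^2>\gamma^2\ell/(4N)$. Broadcast this bit.
\item {\bf Commit.} If nobody objects, play $a_i$ until time $T$. Otherwise run UCB afresh.
\end{enumerate}
\end{algorithm}

\subsection{Regret Guarantee}
\begin{theorem}\label{thm:upper}
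For every $\theta\in\Theta_r$, context unaware agents running Algorithm \ref{alg:one} satisfy
\[
\limsup_{T\to\infty}\frac{\E_\theta[\Reg(T)]}{\log T}\le C_r(\theta).
\]
For fixed $N$ and $K$, each agent makes $O(\log T\log\log T)$ information pulls of one bit.
\end{theorem}

\begin{corollary}\label{cor:explicit}
For every $\theta\in\Theta_r$, the constant attained by Algorithm \ref{alg:one} satisfies
\begin{equation}\label{eq:explicit}
C_r(\theta)\le\sum_{m\in[M]}\Big(\frac{N_m}{h}\sum_{k\notin\cB}\frac2{\Delta_{m,k}}+\frac{N_m}{r}\sum_{k\in\cB\setminus\{k^*(m)\}}\frac2{\Delta_{m,k}}\Big).
\end{equation}
If $r=N/M$, then $C_r(\theta)\le\sum_m\sum_{k\ne k^*(m)}2/\Delta_{m,k}$, with equality when all means are below $1$.
\end{corollary}

{\bf Remarks:}

{\bf 1. Regret scaling} - Since $N_m/h\le c_2/c_1$, the bound \eqref{eq:explicit} is $O((MK+NM/r)/\Delta)$. This is the rate given for known teams in \cite{cvss}.

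{\bf 2. Growth in $N$} - For equal groups the constant does not depend on $N$. So the bound $N\Delta\log T$ of \cite[Theorem 8]{cvss} does not extend to policies designed for $c_1=c_2=1$. Its proof moves one agent to another group, and thus needs efficiency on unequal partitions as well.

{\bf 3. Resources} - Our messages have the permitted size, but they carry quantized estimates rather than arm recommendations. We do not claim that the planning step runs in polynomial time.

\subsection{Proof Sketch (Theorem \ref{thm:upper})}
If some candidate arm is wrong, then the true instance lies in $\mathcal A$, and the test passes with probability at most $1/T$. If the estimates are accurate, the planned exploration costs at most $(C_r(\theta)+o(1))\log T$. The latter needs care, because confusing instances are defined by exact equalities, which estimates do not preserve. We show that an instance in $\mathcal A$ that nearly satisfies these equalities can be rounded to one that satisfies them exactly. Appendix \ref{app:upper} has the details.

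\section{Finite Horizon Algorithm}
We now track the dependence on $N$ together with that on $T$.

\begin{assume}\label{ass}
All gaps lie in $[\Delta,2\Delta]$ for a known $\Delta\le(NK)^{-2}$, and $T\ge\Delta^{-6}$. Moreover $c_1<1<c_2$, $M$ is even, $K\ge M$, $N\ge M^2$, and $N/M$ is a multiple of $r$.
\end{assume}

Small gaps make communication delays negligible. Equal groups are still covered, through $r=N/M$. Under this assumption, implied constants depend only on $c_1$ and $c_2$.

\subsection{Algorithm Description}
A \emph{unit} is a single agent in the context unaware scenario and a team in the partially context aware scenario. Let $\rho\in\{1,r\}$ be its size. A unit runs $\Sel(A,\lambda)$ on a set $A$ of arms as follows. In round $l=1,2,\dots$ it takes $t_l=\lceil16(\lambda+l+2)/\Delta^2\rceil$ fresh samples of every surviving arm and keeps the empirically better half, rounded up. It returns the last survivor. A team divides the samples among its members, as described in Proposition \ref{prop:select}.

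\begin{algorithm}[ht]
\caption{(at each unit; stop at time $T$)}\label{alg:two}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item {\bf Shortlist.} Set $W=[K]$ and $B=\lceil16N/h\rceil$. While $|W|>B$:
\begin{enumerate}
\item Repeat $q=\lceil16\rho|W|\log T/(hB)\rceil$ times: draw a uniformly random $B$-subset $A\subset W$ and cast a vote for $\Sel(A,1)$.
\item For each $k\in W$, broadcast the score $\lceil|W|f_k\rceil$, where $f_k$ is the fraction of the unit's votes that went to $k$.
\item Keep the $\lceil|W|/2\rceil$ arms of highest total score, breaking ties by index.
\end{enumerate}
\item {\bf Choose.} A team commits to $\Sel(W,\log(NT))$ and skips step 3. A context unaware agent $i$ computes $a_i=\Sel(W,\,r^{-1}\log T+3\log N)$.
\item {\bf Audit.} Play $a_i$ for $t_0=\lceil512N^2\log(2NT)/\Delta^2\rceil$ steps. Clip the empirical mean to $[0,1]$, round it to within $\Delta/(16N)$, and broadcast the result $\widehat u_i$ while playing $a_i$. If $D(\widehat u)\le\Delta/2$, commit to $a_i$. Otherwise commit to $\Sel(W,\log(NT))$.
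\end{enumerate}
\end{algorithm}

\subsection{Regret Guarantee}
\begin{theorem}\label{thm:fupper}
Under Assumption \ref{ass}, Algorithm \ref{alg:two} has expected group regret
\[
O\Big(\frac{(MK+NM/r)\log T+NM\log N}{\Delta}\Big)
\]
in the context unaware scenario, and $O((MK+NM/r)\Delta^{-1}\log T)$ in the partially context aware scenario.
\end{theorem}

\subsection{Proof Sketch (Theorem \ref{thm:fupper})}
Each best arm is favored by a fraction $\Omega(1/M)$ of the voters, so it survives every halving and reaches a list of $O(M)$ arms. In step 2, the term $r^{-1}\log T$ makes $r$ simultaneous errors rarer than $1/T$. By Lemma \ref{lem:check}, the audit catches any smaller number of errors. The term $3\log N$ makes even one error so rare that auditing and repair are cheap in expectation. See Appendix \ref{app:fupper}.

\section{Lower Bounds}
Our main result is that known teams do not improve on Theorem \ref{thm:upper} on any instance.

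\begin{theorem}\label{thm:lower}
Let $\cP$ be a partition into teams of size $r$. For every policy that is uniformly efficient on $\Theta_{\cP}$ and every $\theta\in\Theta_{\cP}$,
\[
\liminf_{T\to\infty}\frac{\E_\theta[\Reg(T)]}{\log T}\ \ge\ C(\theta;\Theta_{\cP})\ =\ C_r(\theta).
\]
\end{theorem}

The equality says that the alternatives which are hardest to exclude do not split teams. Reassigning agents to new bandits is a transportation problem whose margins are multiples of $r$, so it has an optimal solution that moves agents in blocks of $r$. That solution is still confusing, because the total optimal reward depends only on the margins.

At a finite horizon, teams do matter.

\begin{theorem}\label{thm:flower}
Consider the instances that satisfy Assumption \ref{ass}.
\begin{enumerate}[label=(\alph*)]
\item In either scenario, every policy has worst case expected group regret $\Omega((MK+NM/r)\Delta^{-1}\log T)$.
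\item In the context unaware scenario, every policy has worst case expected group regret at least
\[
\frac{NM}{128\Delta}\log\Big(1+\frac N{4M}\Big)=\Omega\Big(\frac{NM\log N}\Delta\Big),
\]
even if it is told $\mu$ and that all groups have size $N/M$.
\end{enumerate}
\end{theorem}

With Theorem \ref{thm:fupper}, this proves \eqref{eq:rates}. In this regime, known teams save more than a constant factor exactly when $\log T/\log N\ll\min\{r,N/K\}$. For $K=M$, $r=N/M$ and $T$ polynomial in $N$, they save a factor of order $N/M$. In our hard instances several bandits coincide, and we do not claim these rates under a promise that best arms are distinct.

Finally, the head count has to be exact.

\begin{theorem}\label{thm:extra}
Let $M$ be even, $K\ge M$, $\Delta\le1/4$ and $N=Mn+1$ with $n\ge1$. Let $\Theta$ be the class of instances whose groups all have size $n$ or $n+1$. There is a $\theta\in\Theta$ with gaps in $[\Delta,2\Delta]$ on which every policy that is uniformly efficient on $\Theta$ has
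\[
\liminf_{T\to\infty}\frac{\E_\theta[\Reg(T)]}{\log T}\ge\frac{NM}{8\Delta}.
\]
\end{theorem}

With the same bandits and one agent fewer, Corollary \ref{cor:explicit} gives a constant of at most $2MK/\Delta$. The three theorems are proved in Appendix \ref{app:lower}.

\appendix
\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:explicit}}\label{app:upper}
In this appendix $\theta\in\Theta_r$ is fixed, $k_i=k_i(\theta)$, and asymptotic notation refers to $T\to\infty$.

\subsection{Intermediate Results}
\begin{prop}\label{prop:bc}
If every agent holds a string of $b$ bits, then all agents can learn all strings in $Nb\lceil N\log(N^2bT)\rceil$ steps of one-bit pulls, except on an event of probability at most $1/T$.
\end{prop}
\begin{proof}
Reserve $\lceil N\log(N^2bT)\rceil$ steps for each agent $i$ and position $p$. In these steps, agent $i$ answers pulls with its $p$th bit and everyone else answers $0$. Each listener pulls in every step and records the largest bit it hears. This is correct unless it never contacts $i$, which has probability at most $1/(N^2bT)$. Take a union bound over $i$, $p$ and the listener.
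\end{proof}

Let $v_i(\theta)=\max_k\theta_{i,k}$. If $\theta'_{i,k_i}=\theta_{i,k_i}$ for all $i$, then, because best arms are unique,
\begin{equation}\label{eq:mono}
v_i(\theta')\ge v_i(\theta)\ \text{ for all }i,\qquad\text{with equality if and only if }k_i(\theta')=k_i .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
Put $x_{i,k}=2/(h\Delta_{c(i),k}^2)$ for $k\notin\cB$, $x_{i,k}=2/(r\Delta_{c(i),k}^2)$ for $k\in\cB\setminus\{k_i\}$, and $x_{i,k_i}=0$. The cost of $x$ is the right side of \eqref{eq:explicit}, so it suffices to show that $x$ is feasible in \eqref{eq:gl}.

Let $\theta'\in\Theta_r$ be confusing. Say that agent $i$ \emph{switches} if $k:=k_i(\theta')\ne k_i$. Then $\theta'_{i,k}>\theta'_{i,k_i}=\theta_{i,k_i}$, so $\theta'_{i,k}-\theta_{i,k}>\Delta_{c(i),k}$. Such an agent contributes at least $1/h$ to $\|\theta-\theta'\|_x^2$ if $k\notin\cB$, and at least $1/r$ if $k\in\cB$.

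If some bandit of $\theta'$ has its best arm outside $\cB$, then all of its at least $h$ agents switch, and $\|\theta-\theta'\|_x\ge1$. Otherwise it is enough to show that at least $r$ agents switch. If fewer did, Lemma \ref{lem:check} and \eqref{eq:mono} would give $D(v(\theta))=\sum_i(v_i(\theta')-v_i(\theta))>0$. But the lemma with $u=v=v(\theta)$ gives $D(v(\theta))=0$. This proves \eqref{eq:explicit}.

If $r=N/M$, then $N_m=h=r$ for all $m$. If also all means are below $1$, then for $k\ne k^*(m)$ and small $\epsilon>0$, raising $\mu_{m,k}$ to $\mu_{m,k^*(m)}+\epsilon$ gives a confusing instance. Letting $\epsilon\to0$, every feasible $x$ has $\sum_{i\in\cI_m}x_{i,k}\ge2/\Delta_{m,k}^2$. This gives the equality.
\end{proof}

In particular $C_r(\theta)<\infty$. Let $\eta=\ell^{-1/5}$, and let $G$ be the event that $|\widehat\theta_{i,k}-\theta_{i,k}|\le\eta$ for all $i,k$. For large $T$, the Gaussian tail bound gives $\Prb(G^c)\le2NK\exp(-\ell^{1/10}/8)$, and on $G$ we have $a_i=k_i$ for all $i$.

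\begin{prop}\label{prop:plan}
Let $\epsilon\in(0,1)$. For all large $T$, on $G$ the program in step 2 is feasible, and its solution satisfies $\sum_{i,k}x_{i,k}\Delta_{c(i),k}\le(1+\epsilon)^2(C_r(\theta)+\epsilon)+\epsilon$.
\end{prop}
\begin{proof}
Take $y$ feasible in \eqref{eq:gl} for $\Theta_r$, with cost at most $C_r(\theta)+\epsilon$. We may assume $y_{i,k_i}=0$. Put $w_{i,k}=(1+\epsilon)^2y_{i,k}$ for $k\ne k_i$, and $w_{i,k_i}=L$. For large $T$, $w\in[0,L]^{N\times K}$. Let $\theta'=(\mu',c')\in\mathcal A$ and $\delta=3/\sqrt L$, and note that $\delta=o(\gamma)$.

If $|\theta'_{i,k_i}-\theta_{i,k_i}|>\delta$ for some $i$, then $\|\theta-\theta'\|_w\ge3/\sqrt2>2$.

Otherwise, form $\theta''$ from $\theta'$ by replacing $\mu'_{c'(i),k_i}$ with $\theta_{i,k_i}$ for every $i$. Two values prescribed for the same entry are entries of $\theta$ within $2\delta$ of each other. For large $T$ they are therefore equal, and $\theta''$ is well defined. No entry moves by more than $\delta<\gamma/2$, so the bandits of $\theta''$ keep their unique best arms. Hence $\theta''\in\Theta_r$, and $\theta''$ is confusing. It follows that
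\[
\|\theta-\theta'\|_w\ge(1+\epsilon)\big(\|\theta-\theta''\|_y-\|\theta''-\theta'\|_y\big)\ge(1+\epsilon)(1-O(\delta)).
\]

On $G$ we have $\|\widehat\theta-\theta\|_w=O(\eta\sqrt L)=o(1)$. These estimates are uniform in $\theta'$ and $\widehat\theta$, so $w$ is feasible in step 2 for large $T$. The feasible set is compact, so a minimizer exists. On $[0,L]^{N\times K}$, the estimated and true costs differ by at most $2NKL\eta=o(1)$, which gives the bound.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:upper}}
The two broadcasts carry $O(\log\ell)$ bits per agent. By Proposition \ref{prop:bc} they use $O(\ell\log\ell)$ pulls per agent, and their failures add at most $2N$ to the expected regret. We therefore analyze the run with perfect broadcasts.

Given step 1 and a feasible plan, $Z=\|\widetilde\theta-\theta\|_s$ is $1/\sqrt2$ times the length of a standard Gaussian vector in $\mathbb R^{NK}$. By Gaussian concentration,
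\begin{equation}\label{eq:conc}
\Prb\big(Z\ge\sqrt{NK/2}+z\big)\le e^{-z^2}\qquad(z\ge0).
\end{equation}

\emph{Wrong commitment.} For large $T$, all gaps of $\theta$ are at least $\gamma$. If some $a_i\ne k_i$, then $\theta\in\mathcal A$, so $\|\widehat\theta-\theta\|_s\ge(1+\gamma)\sqrt\ell$. If nobody objects, then $\|\widetilde\theta-\widehat\theta\|_s\le\gamma\sqrt\ell/2$. Together these force $Z\ge(1+\gamma/2)\sqrt\ell$. Since $\gamma\sqrt\ell\to\infty$, \eqref{eq:conc} bounds the probability by $1/T$ for large $T$. The contribution to the expected regret is at most $N$.

\emph{Fallback.} On $G$ the plan is feasible, and $\|\widehat\theta-\theta\|_s=O(\eta\sqrt{L\ell})=o(\gamma\sqrt\ell)$. An objection then requires $Z\ge\gamma\sqrt\ell/(4\sqrt N)$, which has probability $o(1)$. So UCB is started with probability $o(1)$. Its conditional expected regret is $O(\ell)$ \cite[Theorem 7.1]{book}, and it contributes $o(\ell)$.

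\emph{Steps 1 to 3.} These last $O(\ell^2)$ time steps, so they contribute $O(\ell^2)\Prb(G^c)=o(1)$ on $G^c$. On $G$, broadcasts and idle steps cost nothing, and the regret is at most $O(\sqrt\ell)+\ell\sum_{i,k}x_{i,k}\Delta_{c(i),k}$. Apply Proposition \ref{prop:plan} and let $\epsilon\to0$. \qed

\section{Proof of Theorem \ref{thm:fupper}}\label{app:fupper}
Every time step costs the population at most $2N\Delta$. Also, $\log N$, $\log K$ and $\log(1/\Delta)$ are all $O(\log T)$. Stopping at time $T$ can only reduce the costs computed below.

\subsection{Intermediate Results}
\begin{prop}\label{prop:select}
For $\lambda\ge1$, a unit can run $\Sel(A,\lambda)$ in a deterministic number $O(|A|\lambda/(\rho\Delta^2))$ of steps. If $A$ contains the unit's best arm, that arm is returned with probability at least $1-e^{-\lambda}$.
\end{prop}
\begin{proof}
In round $l$, each member plays each surviving arm $\lceil t_l/\rho\rceil$ times. It clips its empirical mean to $[-1,2]$, rounds it to the nearest multiple of $\Delta/2$, and sends it to its teammates, if any. The unit averages these reports. Sending takes $O(\log(1/\Delta))=O(t_l/\rho)$ steps per arm. At most $4|A|2^{-l}$ arms take part in round $l$, and summing over $l$ gives the duration.

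Write $y=\lambda+l+2$. Assumption \ref{ass} gives $t_l/(2\rho)\ge NKy$. So some report is clipped in round $l$ with probability at most $2NKe^{-NKy}\le2e^{-y}$.

Without clipping, each estimate is within $\Delta/4$ of a pooled mean of at least $t_l$ samples. A suboptimal arm can then tie or beat the best arm only if its pooled mean is at least that of the best arm minus $\Delta/2$. This has probability at most $\exp(-t_l\Delta^2/16)\le e^{-y}$. The best arm is dropped only if this happens for at least half of the surviving arms, which has probability at most $2e^{-y}$ by Markov's inequality. Finally, $\sum_{l\ge1}4e^{-\lambda-l-2}\le e^{-\lambda}$.
\end{proof}

\begin{prop}\label{prop:short}
With perfect broadcasts, step 1 ends with $\cB\subseteq W$, except with probability $O(M\log K/T)$. Its group regret is $O\big((MK\log T+\rho^{-1}NM\log N)/\Delta\big)$.
\end{prop}
\begin{proof}
Consider an iteration that starts with $\cB\subseteq W$. The units of group $m$ cast at least $qh/\rho$ independent votes. By Proposition \ref{prop:select}, each goes to $k^*(m)$ with probability at least $B/(2|W|)$. The expected number of such votes is at least $\nu=qhB/(2\rho|W|)\ge8\log T$. By the Chernoff bound there are at least $\nu/2$ of them, except with probability $e^{-\nu/8}\le1/T$. The total score of $k^*(m)$ is then at least
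\[
\frac{|W|}{q}\cdot\frac\nu2=\frac{hB}{4\rho}\ge\frac{4N}{\rho}.
\]
The scores of one unit sum to at most $2|W|$, and there are $N/\rho$ units. Hence at most $|W|/2$ arms have total score $4N/\rho$ or more, and all of them are kept. A union bound over $m$ and the $O(\log K)$ iterations proves the first claim.

A team agrees on a random subset in $K=O(1/(\rho\Delta^2))$ steps. So the votes of one iteration take $O(qB/(\rho\Delta^2))$ steps. The sizes $|W|$ sum to $O(K)$ and $B=O(M)$, so all votes together take
\[
O\Big(\frac{M\log K}{\rho\Delta^2}+\frac{K\log T}{h\Delta^2}\Big)
\]
steps. The broadcasts take $O(N^2K\log K\log T)$ steps, which the second term absorbs because $N^3\log K\le\Delta^{-2}$. Multiply by $2N\Delta$, and use $N/h=O(M)$ and $\log K\le\log N+K/N$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:fupper}}
An event of probability $O(MK/T)$ contributes $O(NMK\Delta)=O(1)$ to the expected regret. We may therefore assume perfect broadcasts and condition on a shortlist $W\supseteq\cB$. It has $O(M)$ arms.

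With known teams, step 2 costs $O(NM\log T/(r\Delta))$, and all teams choose correctly except with probability $1/T$. With Proposition \ref{prop:short} and $\log N\le\log T$, this proves the second bound.

For context unaware agents, step 2 costs $O(NM(r^{-1}\log T+\log N)/\Delta)$. The agents err independently, each with probability at most $p=N^{-3}T^{-1/r}$. So $r$ or more of them err with probability at most $(Np)^r\le1/T$.

Let $u_i=\theta_{i,a_i}$. By the choice of $t_0$, we have $\|\widehat u-u\|_\infty\le\Delta/(8N)$ except with probability $1/T$. Order statistics are $1$-Lipschitz in the maximum norm, so then
\[
|D(\widehat u)-D(u)|\le2N\|\widehat u-u\|_\infty\le\Delta/4 .
\]
By Lemma \ref{lem:check}, $D(u)=0$ if nobody errs, and $D(u)\ge\Delta$ if between $1$ and $r-1$ agents err. Thus, outside an event of probability $2/T$, the audit rejects exactly when somebody errs.

The audit and its broadcast last $O(t_0)$ steps, during which only erring agents have regret. Their expected cost is $O(Np\Delta t_0)=O(\Delta^{-1}\log T)$. Somebody errs with probability at most $N^{-2}$. The last call to $\Sel$ costs $O(NM\Delta^{-1}\log T)$, so it adds $O(\Delta^{-1}\log T)$ in expectation. After that call all agents are correct, except with probability $1/T$. Adding these costs to Proposition \ref{prop:short} proves the first bound. \qed

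\section{Proofs of Lower Bounds}\label{app:lower}

\subsection{Intermediate Results}
The following facts are standard \cite{gl,book}.

\begin{prop}\label{prop:two}
(i) Suppose that $\theta$ and $\theta'$ have gaps at least $g$, and that $k_j(\theta)\ne k_j(\theta')$ for some $j$. Then every policy satisfies
\[
\frac12\sum_{i,k}\E_\theta[T^{(i)}_k](\theta_{i,k}-\theta'_{i,k})^2\ge\log\frac{gT}{4(\E_\theta[\Reg(T)]+\E_{\theta'}[\Reg(T)])}.
\]
(ii) A policy that is uniformly efficient on a class $\Theta$ has $\liminf_T\E_\theta[\Reg(T)]/\log T\ge C(\theta;\Theta)$ for all $\theta\in\Theta$.
\end{prop}
\begin{proof}
The left side of (i) is the relative entropy $d$ between the laws of the two histories \cite[Lemma 15.1]{book}. Let $A$ be the event that agent $j$ plays $k_j(\theta)$ at most $T/2$ times. The two expected regrets sum to at least $\frac{gT}2(\Prb_\theta(A)+\Prb_{\theta'}(A^c))$. By the Bretagnolle--Huber inequality \cite[Theorem 14.2]{book}, $\Prb_\theta(A)+\Prb_{\theta'}(A^c)\ge e^{-d}/2$.

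For (ii), suppose that the limit inferior is finite. Choose horizons along which it is attained and $\E_\theta[T^{(i)}_k]/\log T$ converges to some $x_{i,k}$ for all $k\ne k_i(\theta)$. Put $x_{i,k_i(\theta)}=0$. For a confusing $\theta'\in\Theta$, optimal arms contribute nothing to the left side of (i), and the right side is at least $(1-o(1))\log T$. Hence $x$ is feasible in \eqref{eq:gl}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
The inequality is Proposition \ref{prop:two}(ii). Since $\Theta_{\cP}\subseteq\Theta_r$, we have $C(\theta;\Theta_{\cP})\le C_r(\theta)$. For the converse, let $x$ be feasible in \eqref{eq:gl} for $\Theta_{\cP}$. We construct an allocation of the same cost that is feasible for $\Theta_r$.

\emph{Symmetrization.} Consider the permutations of $[N]$ that preserve each $\cI_m$ and map teams to teams. They act transitively on each $\cI_m$. They fix $\theta$ and permute the confusing instances in $\Theta_{\cP}$. The constraints $\|\theta-\theta'\|_x^2\ge1$ are linear in $x$, so averaging over these permutations preserves feasibility and cost. We may thus assume that $x_{i,k}=y_{c(i),k}$ for some $y\in\mathbb R_+^{M\times K}$.

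\emph{Moving whole teams.} Let $\theta'=(\mu',c')\in\Theta_r$ be confusing, with groups $\cI'_l$ of sizes $N'_l$. Put
\[
z_{m,l}=|\cI_m\cap\cI'_l|,\qquad d_{m,l}=\frac12\sum_ky_{m,k}(\mu_{m,k}-\mu'_{l,k})^2,
\]
so that $\|\theta-\theta'\|_x^2=\sum_{m,l}z_{m,l}d_{m,l}$. Let $\mathcal Z$ be the polytope of nonnegative $M\times M$ matrices that have row sums $N_m$, have column sums $N'_l$, and vanish wherever $z$ does. It contains $z$. Its equality constraints are given by the incidence matrix of a bipartite graph, which is totally unimodular \cite[Chapter 19]{schrijver}. All margins are multiples of $r$, so the vertices of $\mathcal Z$ have entries in $r\mathbb Z$. Let $\bar z$ be a vertex that minimizes $\sum_{m,l}\bar z_{m,l}d_{m,l}$.

Define $c''$ by sending $\bar z_{m,l}/r$ of the teams in $\cI_m$ to bandit $l$, and let $\theta''=(\mu',c'')$. Its group sizes are the $N'_l$, so $\theta''\in\Theta_{\cP}$.

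\emph{The new instance is confusing.} If $c(i)=m$ and $c''(i)=l$, then $z_{m,l}>0$. As $\theta'$ is confusing, this implies $\mu'_{l,k^*(m)}=\mu_{m,k^*(m)}$. So $\theta''_{i,k_i(\theta)}=\theta_{i,k_i(\theta)}$ for all $i$. Moreover,
\[
\sum_iv_i(\theta'')=\sum_lN'_l\max_k\mu'_{l,k}=\sum_iv_i(\theta')>\sum_iv_i(\theta),
\]
where the last step is \eqref{eq:mono} for $\theta'$. By \eqref{eq:mono} for $\theta''$, some agent has $k_i(\theta'')\ne k_i(\theta)$. Hence $\theta''$ is confusing, and
\[
\|\theta-\theta'\|_x^2=\sum_{m,l}z_{m,l}d_{m,l}\ge\sum_{m,l}\bar z_{m,l}d_{m,l}=\|\theta-\theta''\|_x^2\ge1 .
\]
So $x$ is feasible for $\Theta_r$. \qed

\subsection{Proof of Theorem \ref{thm:flower}}
Let $n=N/M$. The \emph{low} bandit has mean $1/2$ on arm $1$ and $1/2-\Delta$ on all other arms. For $j\ge2$, the \emph{$j$-high} bandit is obtained from it by raising arm $j$ to $1/2+\Delta$. All gaps of these bandits are $\Delta$ or $2\Delta$. Let $\mu^\circ$ consist of $M/2$ copies of the low bandit and the $j$-high bandits for $j=2,\dots,M/2+1$. We call an agent low or $j$-high according to its bandit.

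\medskip
\emph{Part (a).} It suffices to treat $\Theta_{\cP}$. Let $R$ be the worst case expected regret. Assumption \ref{ass} gives $8\le NK\le T^{1/12}$ and $1/\Delta\le T^{1/6}$. The claimed bound is thus $O(T^{1/4}\log T)$, and we may assume $R\le\sqrt T$.

Suppose that two instances $\theta,\theta'$ of the class differ only in that a nonempty set $S$ of agents is low in $\theta$ and $j$-high in $\theta'$. Proposition \ref{prop:two}(i) gives
\begin{equation}\label{eq:S}
\Delta\sum_{i\in S}\E_\theta[T^{(i)}_j]\ge\frac1{2\Delta}\log\frac{\Delta T}{8R}\ge\frac{\log T}{8\Delta}.
\end{equation}

First let $\theta$ have $M$ low groups of size $n$. Apply \eqref{eq:S} to every group and every $j\ge2$. Summing gives $R\ge M(K-1)\log T/(8\Delta)$.

Next let $\kappa=\min\{1-c_1,c_2-1\}$. If $r>\kappa n$, then $NM/r\le MK/\kappa$ and we are done. Otherwise $n-r$ and $n+r$ are admissible. Let $\theta$ have means $\mu^\circ$ and groups of size $n$. Any of the $N/(2r)$ low teams can be moved to any of the $M/2$ high groups. Summing \eqref{eq:S} over these moves gives $R\ge NM\log T/(32r\Delta)$.

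\medskip
\emph{Part (b).} Use the means $\mu^\circ$, and draw the assignment uniformly among those with all groups of size $n$. We bound the average regret. Let $\mathcal L$ be the set of the $N/2$ low agents, and $\mathcal H_j$ the $j$-high group. Put
\[
\tau=\Big\lfloor\frac{\log(1+n/4)}{4\Delta^2}\Big\rfloor,
\]
so that $T\ge N(\tau+1)$ by Assumption \ref{ass}. Let $E_j$ be the event that some agent of $\mathcal H_j$ plays arm $j$ at most $\tau$ times, or at least $N/4$ agents of $\mathcal L$ play it more than $\tau$ times. Then
\begin{equation}\label{eq:Ej}
\Reg(T)\ge\Delta\sum_{j=2}^{M/2+1}\Big(\sum_{i\in\mathcal L}T^{(i)}_j+\sum_{i\in\mathcal H_j}(T-T^{(i)}_j)\Big)\ge\frac{\Delta N(\tau+1)}4\sum_{j=2}^{M/2+1}\mathbf 1(E_j).
\end{equation}
We show that $\Prb(E_j)\ge1/4$ for each $j$.

\emph{Disguising one agent.} Give each agent a tape of $T$ independent rewards for each arm, read in order. Let $\Prb$ be the joint law of the assignment, the tapes and the policy's randomness. Define a law $\mathbb Q$ of the same variables by choosing $J$ uniformly from $\mathcal H_j$ and redrawing the first $\tau$ entries of its tape for arm $j$ from $\mathcal N(1/2-\Delta,1)$.

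Given the assignment, $d\mathbb Q/d\Prb=\frac1n\sum_{i\in\mathcal H_j}Y_i$. Here the likelihood ratios $Y_i$ are independent under $\Prb$, with mean $1$ and second moment $e^{4\Delta^2\tau}\le1+n/4$. So $d\mathbb Q/d\Prb$ has variance at most $1/4$, and
\[
|\Prb(E_j)-\mathbb Q(E_j)|\le\tfrac12\E_{\Prb}\big|d\mathbb Q/d\Prb-1\big|\le\tfrac14 .
\]

\emph{The disguised agent is hard to find.} In the experiment defining $\mathbb Q$, condition on the set $U=\mathcal L\cup\{J\}$ and on the assignment outside $U$. By symmetry, $J$ is uniform on $U$. We can generate the tapes by first giving every agent of $U$ low tapes, independently of $J$, and then redrawing the entries after the $\tau$th on the tape of $J$ for arm $j$ from $\mathcal N(1/2+\Delta,1)$.

Call the run of the policy on the tapes before this redrawing the \emph{reference run}. It is independent of $J$. It makes the same plays as the actual run up to and including the step at which $J$ plays arm $j$ for the $(\tau+1)$st time.

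List the agents of $U$ that make a $(\tau+1)$st play of arm $j$ in the reference run, in order of the time of that play, with ties broken by index. Let $F$ contain the first $\lceil N/4\rceil$ of them, or all of them if there are fewer. Since $N$ is even,
\[
\mathbb Q(J\in F)\le\frac{\lceil N/4\rceil}{N/2+1}\le\frac12 .
\]
Suppose $J\notin F$. If $J$ is not on the list, then the two runs coincide and $J$ plays arm $j$ at most $\tau$ times. If $J$ is on the list, then $\lceil N/4\rceil$ low agents make their $(\tau+1)$st play no later than $J$ does, and so they make it in the actual run too. In both cases $E_j$ occurs.

Hence $\mathbb Q(E_j)\ge1/2$ and $\Prb(E_j)\ge1/4$. By \eqref{eq:Ej}, the average regret is at least
\[
\frac{\Delta NM(\tau+1)}{32}\ge\frac{NM}{128\Delta}\log(1+n/4).
\]
Since $n\ge\sqrt N$, the logarithm is $\Omega(\log N)$. \qed

\subsection{Proof of Theorem \ref{thm:extra}}
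Let $\theta$ have means $\mu^\circ$, with the extra agent in a low group. There are $Mn/2+1\ge N/2$ low agents. Move any low agent $i$ to any $j$-high group, and spread the other low agents evenly over the identical low bandits. The result lies in $\Theta$ and is confusing. It changes only the mean $\theta_{i,j}$, by $2\Delta$. So every feasible $x$ in \eqref{eq:gl} has $x_{i,j}\ge1/(2\Delta^2)$ for all such $i$ and $j$, and
\[
C(\theta;\Theta)\ge\frac N2\cdot\frac M2\cdot\frac1{2\Delta}=\frac{NM}{8\Delta}.
\]
Proposition \ref{prop:two}(ii) completes the proof. \qed

\end{document}
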